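# Random Location Preferences Cause Unbounded Schelling Segregation on the Ring at Tolerance One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a ring with $n$ agents, fixed window size $w$ and tolerance $\tau=\frac12$, Schelling's process ends in monochromatic runs whose typical length does not depend on $n$. Chauhan, Lenzner and Molitor added favorite nodes as a secondary goal of the agents and asked how this affects the monochromatic regions. We show that the bound collapses, even though we draw the favorite nodes uniformly at random and independently of the types.

Start from uniformly random types and fix any $w$. If each step executes a uniformly random improving swap, then for every $\tau\ge\frac12$ the final run of a typical agent has length tending to infinity with $n$. Under a random nearest-partner rule and for $\tau=\frac12$, this length is at least $n^{c}$ for some $c=c(w)>0$. There is no noise, and every swap strictly benefits both agents.

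## 1 Introduction

Schelling's model [15] is often cited as evidence that mild preferences produce segregation on a large scale. Rigorous analysis has qualified this message. On a ring where everybody wants half of her neighbors to be of her own type, the process stops early, and the resulting monochromatic runs do not grow with the city [3].

People also care where they live. In the game of Chauhan, Lenzner and Molitor [4], an agent first wants an acceptable neighborhood and then wants to be near her favorite node. They ask for bounds on the monochromatic regions in this game, and for the effect of the location preferences on the outcome.

Suppose that favorite nodes are unrelated to types. One would expect them to be harmless, since they only break ties and they pull the population towards a mixed pattern. We prove that on the ring with $\tau=\frac12$ they have the opposite effect.

The reason lies at the borders between long runs. An agent there is just barely happy. She can trade places with an agent of the other type at another border, and the happiness of neither changes. Favorite nodes give them a strict incentive to do so. Hence borders move, meet and vanish. However, every such swap uses up part of the incentive, and it requires two agents who want to go in opposite directions. The main task is to show that the process cannot stall early.

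### 1.1 Related Work

Brandt et al. [3] proved that for $\tau=\frac12$ the final run of a random agent on the ring has expected length polynomial in $w$. Barmpalias et al. [1] found lengths exponential in $w$ for $0.3531<\tau<\frac12$. For variants in which agents change type, see Immorlica et al. [13] and Holden and Sheffield [12]. All these length scales are independent of $n$.

Unbounded regions are known when agents also make moves from which they gain nothing. Young [19] uses noise. Barmpalias et al. [1] obtain complete segregation for $\tau>\frac12$ and large $w$ by allowing indifferent swaps. Closest to our first theorem is the work of Deijfen and Hirscher [6] on $\mathbb Z$ with $w=1$. They show that indifferent swaps of unbounded range make the runs grow forever, whereas the configuration freezes if swaps must be strict improvements. Physicists have observed the same contrast [5, 17] and have studied coarsening through the motion of whole runs [16]. In these models neutral moves remain available forever. In the game of [4] they do not: for $\tau\geq\frac12$ every sequence of improving swaps on the ring is finite.

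Later work on strategic Schelling games, such as [2, 8, 9], concerns existence, convergence, complexity and welfare. We know of no earlier bound on the size of the regions under location preferences.

### 1.2 Model and Notation

We study the *Swap Schelling Game (SSG)* of [4] on the ring $\mathbb Z_n$. The window size $w\ge1$ is fixed and $n$ is large. Every node holds one agent. Put $\sigma(u)=1$ if the agent at $u$ has type $A$, and $\sigma(u)=-1$ if she has type $B$. Let
$$h(u)=\sum_{1\le |j|\le w}\sigma(u+j).$$
Of the $2w$ neighbors of the agent at $u$, exactly $w+\sigma(u)h(u)/2$ share her type. Her *unhappiness* is $\max\big(0,\tau-\frac12-\frac{\sigma(u)h(u)}{4w}\big)$, and she is *happy* if it is zero.

An agent's cost is the pair formed by her unhappiness and her distance to her favorite node, compared lexicographically. A swap is *improving* if it strictly lowers the cost of both agents. A placement without improving swaps is *stable*. The *u-SSG* is the game without favorite nodes.

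**Random start.** Initial types are uniform in $\{A,B\}$, favorite nodes are uniform in $\mathbb Z_n$, and all these choices are independent.

**Runs and walls.** The *arc* $[u,v]$ leads clockwise from its left end $u$ to its right end $v$. A *run* is a maximal monochromatic arc. A *wall* is an edge whose ends have different types. Let $W$ be the number of walls and $\Phi$ the number of pairs of neighbors of different types. Then
$$W\le\Phi\le w^2W\qquad\text{and}\qquad \Phi\le wn .$$
For $L<n$, at most $LW$ agents live in runs of length at most $L$.

**Gains.** If agents of different types at $u$ and $v$ swap, each gains
$$\gamma(u,v)=-\tfrac12\big(\sigma(u)h(u)+\sigma(v)h(v)\big)-\mathbf 1\{u,v\text{ are neighbors}\}$$
neighbors of her own type, and $\Phi$ drops by $2\gamma$. An improving swap with $\gamma>0$ is *productive*. Two agents are *compatible* if swapping them raises the unhappiness of neither.

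The game does not prescribe an order of moves. We consider two.

**Uniform dynamics.** Each step executes a uniformly random improving swap.

**Nearest-partner dynamics.** This rule is modeled on Schelling's instruction to move to the nearest acceptable place. The *direction* $\eta(u)$ is $+1$ if a shortest way from $u$ to its occupant's favorite node leads clockwise, and $-1$ otherwise. The agent at $u$ *faces into* $[u,v]$ if $\eta(u)=1$, and the agent at $v$ does so if $\eta(v)=-1$. An arc is *promising* if its ends have different types, $\gamma>0$, and each end agent is unhappy or faces into it. An arc is a *contact* if one of the following holds.

- **(N1)** Its end agents are compatible, and neither is compatible with an interior agent of the other's type.
- **(N2)** It is promising and contains no other promising arc.

Thus (N1) joins mutually nearest compatible agents, and (N2) joins the nearest pairs who are willing to make a productive swap. Each step picks a uniformly random contact among those whose swap is improving, and swaps its end agents. When none is left, arbitrary improving swaps are made until the placement is stable.

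### 1.3 Our Contribution

We prove that location preferences which carry no information about types remove the bound on the scale of segregation. Table 1 summarizes the results.

| Game | Dynamics | Tolerance | Final run of a typical agent |
|---|---|---|---|
| u-SSG | any | $\tau=\frac12$ | $O(1)$ (Observation 3, cf. [3]) |
| SSG | uniform | $\tau\ge\frac12$ | tends to infinity (Theorem 4) |
| SSG | nearest-partner | $\tau=\frac12$ | at least $n^{c(w)}$ (Theorem 5) |

*Table 1: Results on the ring for a random start, any fixed $w$, and $n\to\infty$.*

Theorem 4 gives no rate. The exponent in Theorem 5 is small, and its proof uses the specific form of the nearest-partner rule. All $\tau\in(\frac12-\frac1{2w},\frac12]$ define the same improving swaps, so the results for $\tau=\frac12$ hold in this whole range.

## 2 Basic Properties

**Observation 1.** *Let $\tau\ge\frac12$.*

*(a) Agents of the same type are compatible if and only if they have equal unhappiness. Agents of different types are compatible if and only if $\gamma\ge0$.*

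*(b) A productive swap lowers $\Phi$ by at least $2$. Every other improving swap preserves $\Phi$ and brings both agents closer to their favorite nodes. A swap of compatible agents which brings both closer is improving.*

*Proof.* Agents of the same type exchange their unhappiness. For different types, $\gamma\ge0$ clearly implies compatibility. If compatible agents had $\gamma<0$, both would be happy after the swap. The reverse swap would then have gain at most $0$, but its gain is $-\gamma$. This proves (a), and (b) follows. ∎

In particular $\Phi$ never increases and both dynamics terminate, as shown in [4, Theorem 4].

A run is *long* if it has at least $w+1$ nodes and *short* if it has at most $w-1$. It is *defective* if the run, extended by one node on each side, contains an $A$-node $p$ and a $B$-node $q$ with $h(p)<h(q)$. The dichotomy in part (c) below is familiar from fixed points of the majority rule [14].

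**Lemma 2.**

*(a) At every wall, $h$ at the $A$-end is at most $h$ at the $B$-end.*

*(b) A run with at most $w$ nodes next to a run with at least $w$ nodes is defective. A long run between long runs is not defective.*

*(c) Any two or more consecutive non-defective runs have a level $\lambda$: we have $h=\lambda$ at both ends of each of their walls, $h\ge\lambda$ at their $A$-nodes, and $h\le\lambda$ at their $B$-nodes. Either all of them are short, or all are long and $\lambda=0$.*

*Proof.* If $v$ has type $B$ and $v+1$ has type $A$, then
$$h(v)-h(v+1)=\sigma(v-w)-\sigma(v+w+1)+2\ge0 .$$
Together with its mirror image, this gives (a).

If the $B$-run ending at $v$ has at most $w$ nodes and follows an $A$-run with at least $w$ nodes, then $\sigma(v-w)=1$ and the inequality is strict. By symmetry this gives the first claim of (b). For the second, note that $\sigma h\ge0$ throughout every long run.

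By (a), $h$ takes the same value at all four wall ends of a non-defective $A$-run, namely its minimum over the run. For a $B$-run it takes the maximum. Adjacent runs share a wall, so they share this value. If one of the runs has at least $w$ nodes, repeated use of (b) shows that all are long. At a wall between long runs, $h=0$. ∎

For comparison we record the firewall argument of [3].

**Observation 3.** *In the u-SSG with $\tau=\frac12$ and a random start, the run containing a given node has expected length $O(1)$ after any sequence of improving swaps.*

*Proof.* Agents in long runs are happy, and in the u-SSG happy agents never move. So the initial long runs persist. Long runs of both types occur on both sides of a given node within expected distance $O(w2^w)$. ∎

## 3 Segregation under the Uniform Dynamics

**Theorem 4.** *Fix $w\ge1$ and $\tau\ge\frac12$. From a random start, the uniform dynamics of the SSG on the ring ends in a stable placement with $\mathbb E W=o(n)$. Hence the length of the final run of a uniformly random agent tends to infinity in probability.*

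As in [6, Proposition 2.1], we show that a positive density of walls forces the potential to drop again and again. Here, however, the dynamics slows down as agents approach their favorite nodes. The key point is that almost all agents slow down at the same pace.

*Proof.* Give every pair of nodes a Poisson clock of rate $1/n$. When it rings, execute the swap if it is improving. Let $D(u)\in(-\frac12,\frac12]$ be the signed distance from $u$ to its occupant's favorite node, divided by $n$. The process is invariant in law under rotations, reflections and the exchange of types. An agent enters any given node at rate at most $1/n$, so $D(u)=\frac12$ has probability $o(1)$ at bounded times. We ignore this case.

Suppose that the theorem fails. Since $\Phi$ never increases, there is $\delta>0$ such that, for infinitely many $n$, we have $\mathbb EW(t)\ge\delta n$ for all $t$. Put
$$L=\Big\lceil\frac{2(w+2)}\delta\Big\rceil,\quad V=[-w,L+w+1],\quad \beta=\frac{\delta}{20|V|},\quad a=\frac\beta6,\quad c_0=\frac1{32w+16},\quad M=\frac4{c_0\beta^2}.$$
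Let $\pi(t)$ be the expected rate at which a given node takes part in a productive swap. Fix $T\ge1$ and let $\zeta=\int_{T/2}^{2T}\pi$. Then $\mathbb E\Phi$ drops by at least $\zeta n$ during $[T/2,2T]$.

We show that, for large $n$, $\zeta$ is at least a positive constant depending only on $\delta$ and $w$. Applying this to sufficiently many of $T=1,4,16,\dots$ contradicts $\Phi\le wn$. We may assume $\zeta\le\beta$. All $o(1)$ terms below are uniform in $t\le2T$.

*Step 1: distant nodes are almost independent.* Consider two balls of fixed radius whose centers are at distance at least $\sqrt n$. We claim that the values of $(\sigma,D)$ on them at time $t$ are independent up to total variation distance $o(1)$.

Start with one ball and go backwards in time. Whenever the clock of a pair meeting the current set rings, add both nodes of the pair and their neighborhoods. The rings found in this way and the initial data on the final set determine the state of the ball. The size of the set is dominated by a branching process in which each node creates $4w+2$ new nodes at rate $1$, so it is bounded in probability. Every new partner is uniformly distributed. Hence, with probability $1-o(1)$, the two sets are disjoint and no clock joining them rings. Until this fails, the two explorations can be coupled with independent ones.

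*Step 2: most agents have $|D|$ of order $1/T$.* Call an agent *typical* if $a/T\le|D|\le M/T$. We claim that at any time in $[T,2T]$ the occupant of a given node is typical with probability at least $1-5\beta$.

At most $2an/T+1$ nodes lie within distance $an/T$ of an agent's favorite node. The probability that she has occupied one of them by time $2T$ is at most $(2a/T+1/n)(1+2T)\le\beta+o(1)$.

Next let $b=M/T$ and $F(t)=\Pr(|D(0)|>b)$. Only productive swaps can increase $|D|$. Suppose that nodes $0$ and $j$ have the same value of $(\sigma,h)$, and that
$$D(0)>b,\qquad D(j)\le-D(0),\qquad D(0)-b<j/n\le D(0).$$
Their swap is improving, and afterwards the agent from node $0$ has $|D|<b$.

The pair $(\sigma,h)$ has $4w+2$ possible values. By reflection, the sign of $D$ is uniform given $(\sigma,h,|D|)$. By Cauchy–Schwarz, two independent nodes therefore have equal $(\sigma,h)$ and satisfy the first two displayed conditions with probability at least $F^2/(8(4w+2))$. Summing over $j\geq\sqrt n$ and using Step 1 gives
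$$F'\le-c_0bF^2+\pi+o(1).$$
If $F(t)\ge3\beta$ for some $t\in[T,2T]$, then $F\ge\beta$ on $[T/2,T]$. This yields $F(T)\le1-c_0M\beta^2/2+\beta+o(1)<0$, which is impossible. The claim follows.

*Step 3: flipping a node.* Call a node *loose* if $\sigma h\le0$ there. By Lemma 2(a) every wall has a loose end. So during $[T,2T]$ a node is loose with a typical occupant with probability at least $\delta/2-5\beta\ge\delta/4$. By symmetry, each combination of type and direction gets a quarter of this probability.

Let $u$ be loose with a typical occupant. Take a node at distance between $\sqrt n$ and $an/T$ in her direction. If it is loose and has a typical occupant of the opposite type and direction, then $\gamma\ge0$ and both agents get closer. We call this improving swap a *flip* of $u$. It is productive if $\sigma(u)h(u)<0$, and the new occupant of $u$ has $|D|\le M/T$.

Put $r=a\delta/(16T)$. Let $E$ be an event which is determined by the states in $V$ and implies that $u\in V$ is loose with a typical occupant. By Step 1, the expected rate of flips of $u$ on $E$ is at least $r\Pr(E)-o(1)$.

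*Step 4: forcing a productive swap.* At most $(w+2)n/L\le\delta n/2$ blocks of $w+2$ consecutive runs have more than $L$ nodes. So at time $T$, with probability at least $\delta/2-5\beta|V|=\delta/4$, node $1$ starts such a block inside $[1,L]$ and all agents in $V$ are typical. Fix a type pattern on $V$ which accounts for probability at least $\delta2^{-|V|}/4$ of this event.

There are distinct nodes $u_0,\dots,u_k\in[0,L+1]$ such that, if they are flipped in this order, each is loose at its turn and $u_k$ has $\sigma h<0$ at its turn. If some node of $[0,L+1]$ already has $\sigma h<0$, take $k=0$. Otherwise the runs of the block are non-defective with level $0$, and Lemma 2(c) leaves two cases.

- The runs are long. Flip the nodes of the second run from the left until $w$ remain. Each has $h=0$ at its turn, and the next one then has $\sigma h<0$.
- The runs are short. Flip the first node $u$ of the last run. The arc $[u-w,u-1]$ contains a wall, and both ends of this wall now have the same value $h=\pm2$. One of them has $\sigma h<0$.

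Let $p_j(t)$ be the probability that $V$ shows the fixed pattern with $u_0,\dots,u_{j-1}$ flipped, all its agents have $|D|\le M/T$, and those at $u_j,\dots,u_k$ are typical. An agent with $|D|\le M/T$ makes non-productive swaps at rate at most $2M/T$. With $\kappa=2M|V|$ and $p_{-1}=0$ we get, on $[T,2T]$,
$$p_j'\ge rp_{j-1}-\frac\kappa Tp_j-|V|\pi-o(1),\qquad \pi\ge rp_k-o(1).$$
Since $rT\le1$, induction on $j$ gives
$$p_j(t)\ge p_0(T)\,e^{-\kappa(t-T)/T}\frac{(r(t-T))^j}{j!}-(j+1)|V|\zeta-o(1).$$
Integrating the bound on $\pi$ yields
$$\big(1+(k+1)|V|\big)\,\zeta\ \ge\ \frac{\delta2^{-|V|}}4\,e^{-\kappa}\,\frac{(a\delta/16)^{k+1}}{(k+1)!}-o(1).$$
As $k\le L+1$, this is the required lower bound on $\zeta$. ∎

## 4 Segregation under the Nearest-Partner Dynamics

**Theorem 5.** *For every $w\ge1$ there is $c>0$ such that the following holds for $\tau=\frac12$ and large $n$. From a random start, the nearest-partner dynamics of the SSG on the ring ends in a stable placement with $\mathbb EW\le n^{1-3c}$. Hence, with probability at least $1-n^{-c}$, all but $n^{1-c}$ agents live in runs longer than $n^c$.*

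The proof has three parts. First, all swaps except two simple kinds can be charged to the decrease of $\Phi$. Second, an entropy argument shows that few walls have agents of both directions nearby. Third, a wall which is left undisturbed must have such agents nearby for a constant fraction of the time. So either there are few walls, or $\Phi$ drops by a constant factor.

We work in continuous time. Every contact rings at rate $1$, and its swap is executed if it is improving. If no contact is improving, the process stays where it is. It suffices to bound $\mathbb E\Phi$ at some time, since later swaps cannot increase $\Phi$. The letter $C$ denotes constants depending only on $w$. We fix times $0\le t_0\le T$ with $n^{1/16}\le T\le n^{1/8}$ and put
$$\Delta=\mathbb E\Phi(t_0)-\mathbb E\Phi(T+1)+n^{3/4}\le Cn .$$

### 4.1 Regular and Irregular Swaps

An arc is *converging* if both end agents face into it and *diverging* if neither does. It is *ordinary* if it has fewer than $\sqrt n$ edges and both end agents are at distance strictly between $\sqrt n$ and $n/2-\sqrt n$ from their favorite nodes.

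A swap along an ordinary arc preserves the direction of each agent, and she gets closer exactly if she faces into the arc. So an ordinary (N2) contact is productive. An ordinary contact with equal types or with $\gamma=0$ is improving exactly if it is converging. Let $Q$ be the number of non-ordinary contacts.

**Lemma 6.** *There is $K=K(w)\geq 1$ such that every edge always lies in at most $K$ contacts. Moreover, $\int_0^{T+1}\mathbb EQ\,dt\le Cn^{3/4}$.*

*Proof.* A node is the left end of at most three contacts. Take two contacts $[u_1,v_1]$ and $[u_2,v_2]$ through an edge $e$, both (N1) or both (N2). Suppose that $u_1\ne u_2$ have the same value of $(\sigma,h,\eta)$, that $u_2$ lies between $u_1$ and $e$, and that $u_2$ is more than $w$ steps before $e$.

Then $u_2$ and $v_1$ can be neighbors only if $u_1$ and $v_1$ are. Hence $u_2$ is compatible with $v_1$, and in the case (N2) the arc $[u_2,v_1]$ is promising. This contradicts the choice of $[u_1,v_1]$. So only $O(w)$ left ends are possible.

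The contacts thus have total length at most $Kn$, and at most $K\sqrt n$ of them are too long to be ordinary. The expected total distance traveled by time $t$ is at most $2Knt$. So in expectation at most $2K\sqrt n\,t$ agents have traveled $\sqrt n$ or more. In expectation $O(\sqrt n)$ agents start within $2\sqrt n$ of their favorite node or its antipode. Each agent is an end of at most $2K$ contacts, so $\mathbb EQ(t)\le C\sqrt n\,(t+1)$. ∎

A *class* consists of all agents with a given type and a given unhappiness. The contacts with equal types are exactly the arcs between consecutive members of a class.

A run $[a,b]$ is *plain* if it is long and no run within distance $3w$ of it, itself included, is defective. By Lemma 2 its adjacent runs are long. Its *side arcs* are $[a-1,b]$ and $[a,b+1]$.

Side arcs are (N1) contacts with $\gamma=0$. For instance, $a$ and $b+1$ are not neighbors and have $h=0$, while every node of $[a+1,b]$ is happy and either is a neighbor of $b+1$ or has $\sigma h>0$. Swapping along a side arc moves the run by one node. The side arc is a *shift* if the moved run is again plain.

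Let $\mathcal R(\sigma)$ consist of the contacts with equal types and the shifts. An arc of $\mathcal R$ still belongs to $\mathcal R$ after its end agents are exchanged. An executed swap is *regular* if its arc is ordinary and belongs to $\mathcal R$, and *irregular* otherwise. Let $\rho(t)$ be the expected total rate of irregular swaps and $X$ the number of defective runs.

**Lemma 7.** *We have $\int_{t_0}^{T+1}\mathbb EX\,dt\le C\Delta$ and $\int_{t_0}^T\rho\,dt\le C\Delta$.*

*Proof.* Each defective run has a witness $(p,q)$ with $h(p)<h(q)$. Take the most frequent value of $(h(p),h(q))$. Among the runs with this value keep $X/C-1$ or more, chosen so that their extensions are at mutual distance greater than $w$. Group them into disjoint consecutive triples.

We have $h(p)<0$ or $h(q)>0$, say the former. In each triple, join the $B$-node of the middle witness to the $A$-node of the outer witness that lies in its occupant's direction. This arc is promising, so it contains an (N2) contact. The arcs are disjoint. Hence productive swaps occur at rate at least $X/C-2-Q$, and the first bound follows from Lemma 6.

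Say that a contact with different types *touches* a run if it comes within distance $3w$ of it.

*Claim: an ordinary contact $[u,v]$ with $\gamma=0$ is a shift if it touches no defective run before or after the swap.*

The runs meeting $[u-3w,v+3w]$ have a level $\lambda$. Since $\gamma=0$, we have $h(u)=h(v)=\lambda$, and $u,v$ are not neighbors. If these runs were short, both $[u-2w,u-w-1]$ and $[u-w,u-1]$ would contain a wall. The swap changes $h$ on the second arc but not on the first, so there would be no common level afterwards. Thus the runs are long. The same argument for the reverse swap shows that they are long afterwards too.

Therefore neither $u$ nor $v$ is interior to its run, and they are ends of different walls. The wall following that of $u$ has an end of the type of $v$, and this end is compatible with $u$. By (N1) it equals $v$. So $[u,v]$ is a side arc of a run which is plain before and after the swap. This proves the claim.

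An irregular swap is therefore productive, or non-ordinary, or touches a run which is defective before or after it. The expected number of the first two kinds is at most $C\Delta$. By Lemma 6 at most $C$ contacts touch a given run. So swaps touching an already defective run occur at rate at most $CX$.

Finally, suppose that a swap touches a run which is defective afterwards. This run stays defective until it is touched again, which takes more than one unit of time with probability at least $e^{-C}$. For a given run these periods are disjoint. So the expected number of such swaps in $[t_0,T]$ is at most $C\int_{t_0}^{T+1}\mathbb EX\,dt$. ∎

### 4.2 Few Walls Are Active

Call $\omega=(\sigma,\eta)$ the *state*. It determines the contacts, but it is not a Markov chain. Let $\mu=\mu_t$ be its law, which is positive on all $4^n$ states. For an arc $\alpha$, let $\omega^\alpha$ be $\omega$ with the entries at the ends of $\alpha$ exchanged. Define
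$$\mathcal E(t)=\sum_\omega\ \sum_{\alpha\in\mathcal R(\sigma)\text{ converging}}\Big(\sqrt{\mu(\omega)}-\sqrt{\mu(\omega^\alpha)}\Big)^2 .$$
A contact is *critical* if it is converging, has different types and $\gamma=0$, and is not a shift. Let $\Gamma$ be the number of critical contacts. An ordinary critical contact causes an irregular swap at rate $1$, so $\mathbb E\Gamma\le\rho+\mathbb EQ$.

We use the entropy production method of Guo, Papanicolaou and Varadhan [11]. It applies because $\mathcal R$ contains almost as many converging as diverging arcs.

**Lemma 8.** *We have $\int_{t_0}^T(\mathcal E+\mathbb E\Gamma)\,dt\le Cn\log n$.*

*Proof.* The number of converging arcs in $\mathcal R$ minus the number of diverging ones is
$$\frac12\sum_{[u,v]\in\mathcal R}\big(\eta(u)-\eta(v)\big)\ \ge\ -CX-\Gamma. \tag{1}$$
To see the inequality, note that the contacts within a class form a cycle and contribute zero. The side arcs of a plain run $[a,b]$ contribute $\frac12(\eta(a-1)+\eta(a)-\eta(b)-\eta(b+1))$. This telescopes over consecutive plain runs, and it sums to zero if all runs are plain. Otherwise each maximal block of plain runs is followed by a long run within distance $3w$ of a defective run, so there are at most $CX$ blocks. Discarding the side arcs which are not shifts lowers the sum by at most $\Gamma$.

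Let $H=-\sum\mu\log\mu\in[0,n\log4]$. Let $j(\omega,\alpha,\omega')\le\mu(\omega)$ be the probability that the state is $\omega$, that $\alpha$ is an improving contact, and that its swap leads to $\omega'$. The forward equation of the underlying chain gives
$$H'=\sum j(\omega,\alpha,\omega')\log\frac{\mu(\omega)}{\mu(\omega')}.$$
We split each $j$ into its regular and its irregular part.

A regular part belongs to a converging $\alpha\in\mathcal R$ and has $\omega'=\omega^\alpha$. Write $x=\mu(\omega)$ and $y=\mu(\omega^\alpha)$. For $0\le j\le x$,
$$j\log\frac xy\ \ge\ j\log\frac jy\ \ge\ j-y+(\sqrt j-\sqrt y)^2\ \ge\ (x-y)+\tfrac12(\sqrt x-\sqrt y)^2-2(x-j).$$
Sum this over all $\omega$ and all converging $\alpha\in\mathcal R(\sigma)$. The map $(\omega,\alpha)\mapsto(\omega^\alpha,\alpha)$ is a bijection onto the diverging pairs. So the terms $x-y$ sum to the expectation of the left side of (1). The terms $x-j$ sum to at most $\mathbb EQ$.

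For an irregular part, the inequality $z\log z\ge-1$ gives
$$j\log\frac{\mu(\omega)}{\mu(\omega')}\ \ge\ j\log\frac{j}{\mu(\omega')}\ \ge\ -j\log(16n^2)-\frac{\mu(\omega')}{16n^2}.$$
Each $\omega'$ arises from at most $16n^2$ pairs $(\omega,\alpha)$. Altogether,
$$H'\ge\tfrac12\mathcal E-C\,\mathbb EX-\mathbb E\Gamma-2\,\mathbb EQ-\rho\log(16n^2)-1 .$$
Integrate and apply Lemmas 6 and 7. ∎

Consider a wall and the classes of its two end agents. The wall is *active* if the members of these two classes in the three nearest runs on each side do not all have the same direction. Let $Y$ be the number of active walls. We bound $Y$ by a path argument in the style of [7].

**Lemma 9.** *We have $\frac1T\int_{t_0}^T\mathbb EY\,dt\le CnT^{-1/9}\log n$.*

*Proof.* Let $\ell=T^{1/9}$. For an active wall in a state $\omega$, let $I$ consist of the $4w+4$ nearest runs on each side. Discard the wall if one of these runs is defective or if their lengths sum to more than $\ell$. This discards at most $CX+Cn/\ell$ walls.

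For a remaining wall, let $\mathcal A$ and $\mathcal B$ be the members in $I$ of its two classes. Since the wall is active, there are agents $p,q\in\mathcal A\cup\mathcal B$ of different types such that $p$ has direction $+1$ and $q$ has direction $-1$. By symmetry assume $p\in\mathcal A$.

We build a path from $\omega$ to a state with a critical contact in $I$. Each step exchanges the entries at the ends of an arc of $\mathcal R$, whether or not this is improving. Such a step either leaves the state unchanged or corresponds to a term of $\mathcal E$. Using contacts within the classes, we can move $p$ to any node of $\mathcal A$ and $q$ to any node of $\mathcal B$, keeping the other members in order. By Lemma 2(c) there are two cases.

- *The runs of $I$ are short.* Take a shortest arc in $I$ with compatible ends, type $A$ on the left and type $B$ on the right. One exists, because two wall ends of different types at distance greater than $w$ have $\gamma=0$. By minimality it is an (N1) contact. By Lemma 2(c) it has $\gamma=0$ and $h=\lambda$ at both ends, so its ends belong to $\mathcal A$ and $\mathcal B$. It is not a shift. Moving $p$ and $q$ to its ends makes it critical.

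- *The runs of $I$ are long.* All agents in $I$ are happy. Let $[a,b]$ be the $A$-run at the wall, which is plain. Move $p$ to $a$ and $q$ to $b+1$. If the next $B$-run has more than $w+1$ nodes, then $[a,b+1]$ is a shift by Lemma 2(b). Perform it and repeat with the moved run. Once the $B$-run has exactly $w+1$ nodes, the swap would make it defective, so the arc is critical.

Erase loops from the path. It has at most $C\ell^2$ steps, all inside $I$.

Suppose that we know a state on the path and an arc in $I$. We can then recover $\omega$ and the wall from $O(1)$ bits and six integers with $O(\ell)$ values each. These are the position of the wall, the number of shifts made so far, and the initial and current nodes of $p$ and $q$. Indeed, moving the run back restores $\sigma$, the other members of $\mathcal A$ and of $\mathcal B$ have kept their order, and nobody else has moved. So each term of $\mathcal E$ is used by at most $C\ell^6$ paths. Likewise, each pair of a state and a critical contact ends at most $C\ell^6$ paths.

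For a path $\omega=\omega_0,\dots,\omega_k$, Cauchy–Schwarz gives
$$\mu(\omega)\le2\mu(\omega_k)+2k\sum_{i<k}\Big(\sqrt{\mu(\omega_i)}-\sqrt{\mu(\omega_{i+1})}\Big)^2 .$$
Summing over all paths yields $\mathbb EY\le C\,\mathbb EX+Cn/\ell+C\ell^8(\mathcal E+\mathbb E\Gamma)$. Now apply Lemmas 7 and 8. ∎

### 4.3 Undisturbed Walls Are Often Active

It remains to exclude that walls survive in regions where everybody has the same direction. We show that agents keep streaming past every undisturbed wall. The tool is an exponentially weighted height function, as used for biased exclusion processes in [10]. Put $\theta=1/100$ and $\varepsilon=\theta/(10K)$.

**Lemma 10.** *For $t_0=\varepsilon T$ we have $\mathbb EW(t_0)\le C\Delta+\frac CT\int_{t_0}^T\mathbb EY\,dt$.*

*Proof.* Let $M=8K+5$ and $m=\lfloor T\rfloor$. By Lemma 6 and Chernoff bounds, the following hold with probability $1-o(1/n)$.

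- **(G1)** At time $0$, in every arc with at most $3MT$ nodes, each of the four values of $(\sigma,\eta)$ occupies a quarter of the nodes, up to an error of $T^{2/3}$.
- **(G2)** Every edge lies in at most $2K\varepsilon T$ executed arcs by time $t_0$, and in at most $2KT$ by time $T$.

*Following a wall.* Condition on the history up to $t_0$ and fix a wall. Let $J$ be the set of nodes within distance $MT$ of it. The wall is *lost* when an irregular swap has an end within distance $w$ of one of its ends.

Until then we can follow the wall, and $h$ is constant at its ends. Indeed, a shift moves two walls by one edge, and they have $h=0$ before and after. All other walls are farther than $w$ from the two changed nodes.

Let $s=A$ if $h\ge0$ at the $A$-end of the wall, and $s=B$ otherwise. A time is *quiet* if no defective run meets $J$ and no non-ordinary contact has an end in $J$. A swap after $t_0$ with an end in $J$ is *special* if it is irregular, or if it moves a type-$s$ agent along an arc containing an end of the wall.

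Let $U(t)$ be the amount of non-quiet time in $[t_0,t]$. Let $N(t)$ count the special swaps up to $t$, together with the non-ordinary swaps before $t_0$ that have an end in $J$. We *stop* following the wall, and freeze $N$ and $U$, as soon as the wall is lost, $N+U\ge\theta T$, or (G1) or (G2) is violated. We claim that
$$\Pr(\text{no stop by time }T)\le5e^{-T/11}. \tag{2}$$

Before the stop, the wall has moved by at most $\theta T$ edges. By (G1) and (G2), $J$ contains on each side of it at least $(M-1)T/2-2T^{2/3}-4KT-O(1)\ge m$ agents of type $s$. By Lemma 2(c), all type-$s$ agents in $J$ are happy at quiet times.

*The height function.* Cut the ring at the wall and list the directions of the type-$s$ agents in clockwise order. For $0\le i\le m$, let $G(i)$ be minus the sum of the first $i$ entries, and let $G(-i)$ be the sum of the last $i$ entries. Then $G$ has increments $\pm1$. Its local minima with $|i|<m$ correspond to converging pairs of consecutive type-$s$ agents in $J$. We need three facts.

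1. At time $t_0$ we have $|G(i)|\le2T^{2/3}+8K\varepsilon T+4N\le\theta T+4N$. This is because $|G(i)|$ is the absolute sum of the type-$s$ directions in an arc of $J$. Initially this sum is controlled by (G1). An ordinary swap changes it by at most $2$, and only when it crosses a boundary of that arc. Any other swap changes it by at most $4$.
2. A special swap which does not cause a stop changes each $G(i)$ by at most $4$, since it relocates or alters at most two entries.
3. No non-special swap decreases any $G(i)$. If it affects $G$ at all, it is regular and avoids the wall. It then only moves entries $+1$ later in the list and entries $-1$ earlier.

Define
$$z_i=\exp\big(-G(i)-|i|/2-6N\big),\qquad Z=\sum_{|i|\le m}z_i .$$
By Facts 2 and 3 no $z_i$ increases before the stop, and a special swap multiplies every $z_i$ by at most $e^{-2}$. By Fact 1, $z_i\le e^{\theta T-|i|/2}$. Since $\sum_{i\in\mathbb Z}e^{-|i|/2}<4.1$, we have $Z(t_0)\le5e^{\theta T}$. Also $Z\ge z_0\ge e^{-6\theta T}$, so $z_{\pm m}=o(Z)$.

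From any index, walk downhill in $G$ until a local minimum or $\pm m$ is reached. Each step multiplies $z_i$ by at least $e^{1/2}$. Hence $Z$ is at most $4.1$ times the total weight of the local minima and of $\pm m$. For large $n$, the local minima with $|i|<m$ thus carry weight at least $Z/5$.

At a quiet time each such minimum $i$ is an ordinary converging contact between two happy agents. It is executed at rate $1$. The swap is special or raises $G(i)$ by $2$, and in both cases it multiplies $z_i$ by at most $e^{-2}$. So at quiet times $Z$ has drift at most $-(1-e^{-2})Z/5\le-Z/6$.

It follows that $Z(t)\exp((t-t_0-U(t))/6)$, set to zero from the stop on, is a supermartingale. If there is no stop, its value at time $T$ is at least $\exp(-6\theta T+(1-2\theta)T/6)$. Markov's inequality gives (2).

*Summing over the walls.* Write $N_e$ and $U_e$ for the final values belonging to the wall $e$. An irregular swap causes the loss of at most $C$ walls. By (2) and Lemma 7,
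$$\mathbb EW(t_0)\le C\Delta+\frac1{\theta T}\,\mathbb E\sum_e(N_e+U_e). \tag{3}$$
A node lies in at most $CT$ of the sets $J$. A defective run which meets $J$ has an end in $J$, since $J$ contains a wall. By Lemmas 6 and 7, the times $U_e$ and the irregular swaps counted in the $N_e$ therefore contribute at most $CT\Delta$ to the expected sum.

Regular special swaps occur at rate at most $4K$ for each wall. So those at non-quiet times also contribute at most $CT\Delta$.

At a quiet time, a regular special swap is possible only if the wall is active. If the swap is a shift, the wall bounds the shifted run, and the ends of the arc hold happy agents with opposite directions. The agents at the wall are happy too. If the swap joins two type-$s$ agents, both are happy and the arc contains the type-$s$ end of the wall. By (N1) this node is an end of the arc. The other end holds the next type-$s$ agent, who lives within three runs of the wall and has the opposite direction.

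These swaps thus contribute at most $4K\int_{t_0}^T\mathbb EY\,dt$. Inserting the three contributions into (3) proves the lemma. ∎

### 4.4 Proof of Theorem 5

Let $\varphi(t)=\mathbb E\Phi(t)$. Combine $\Phi\le w^2W$ with Lemmas 9 and 10. For some $C\geq1$ and all $n^{1/16}\le T\le n^{1/8}$ we obtain
$$\varphi(\varepsilon T)\le C\big(\varphi(\varepsilon T)-\varphi(2T)\big)+Cn^{1-1/150}.$$
As in Widman's hole-filling argument [18], we rearrange this to
$$\varphi(2T)\le(1-1/C)\,\varphi(\varepsilon T)+n^{1-1/150}.$$
Apply this inequality to all $T_i=n^{1/16}(2/\varepsilon)^i\le n^{1/8}$, and note that $\varepsilon T_{i+1}=2T_i$. There are at least $\log n/(16\log(2/\varepsilon))$ such values. Since $\varphi\le wn$, we get
$$\varphi(2n^{1/8})\le wn^{1-c'}+Cn^{1-1/150}$$
for some $c'=c'(w)>0$. For a suitable $c>0$ and large $n$, the final placement therefore has $\mathbb EW\le\mathbb E\Phi\le n^{1-3c}$.

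By Markov's inequality, $W\le n^{1-2c}$ with probability at least $1-n^{-c}$. In that case at most $n^{1-c}$ agents live in runs of length at most $n^c$. ∎

## 5 Conclusion and Open Questions

On the ring with $\tau=\frac12$, the bounded scale of segregation depends on happy agents having no reason to move. Independent uniform favorite nodes supply such a reason. They lead to unbounded runs under uniformly random improving swaps, and to polynomially long runs under the nearest-partner rule.

We have not determined the true growth rates. For the uniform dynamics we expect a power of $\log n$, since the remaining distances shrink through only logarithmically many scales. For the nearest-partner dynamics we expect an exponent that does not depend on $w$, and we have no nontrivial upper bound.

For $0<\tau\le\frac12-\frac1{2w}$, swaps between happy agents can increase $\Phi$, so our proofs do not apply. It would be interesting to know whether location preferences lower the threshold $0.3531$ of [1]. The corresponding questions for grids, for a common favorite node and for the Jump Schelling Game are also not addressed by our results.

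## References

1. G. Barmpalias, R. Elwes, A. Lewis-Pye. Digital morphogenesis via Schelling segregation. FOCS 2014. arXiv:1302.4014.
2. D. Bilò, V. Bilò, P. Lenzner, L. Molitor. Topological influence and locality in swap Schelling games. arXiv:2005.02752.
3. C. Brandt, N. Immorlica, G. Kamath, R. Kleinberg. An analysis of one-dimensional Schelling segregation. STOC 2012. arXiv:1203.6346.
4. A. Chauhan, P. Lenzner, L. Molitor. Schelling segregation with strategic agents. SAGT 2018. arXiv:1806.08713.
5. L. Dall'Asta, C. Castellano, M. Marsili. Statistical physics of the Schelling model of segregation. *J. Stat. Mech.*, L07002, 2008.
6. M. Deijfen, T. Hirscher. The Schelling model on $\mathbb Z$. arXiv:1906.08668.
7. P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1, 1991.
8. H. Echzell, T. Friedrich, P. Lenzner, L. Molitor, M. Pappik, F. Schöne, F. Sommer, D. Stangl. Convergence and hardness of strategic Schelling segregation. arXiv:1907.07513.
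9. E. Elkind, J. Gan, A. Igarashi, W. Suksompong, A. A. Voudouris. Schelling games on graphs. arXiv:1902.07937.
10. S. Greenberg, A. Pascoe, D. Randall. Sampling biased lattice configurations using exponential metrics. SODA 2009.
11. M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.* 118, 1988.
12. N. Holden, S. Sheffield. Scaling limits of the Schelling model. arXiv:1802.03346.
13. N. Immorlica, R. Kleinberg, B. Lucier, M. Zadimoghaddam. Exponential segregation in a two-dimensional Schelling model with tolerant individuals. SODA 2017.
14. G. Moran. The $r$-majority vote action on 0–1 sequences. *Discrete Math.* 132, 1994.
15. T. C. Schelling. Dynamic models of segregation. *J. Math. Sociol.* 1, 1971.
16. V. Spirin, P. L. Krapivsky, S. Redner. Coarsening in a driven Ising chain with conserved dynamics. arXiv:cond-mat/9903191.
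17. D. Vinković, A. Kirman. A physical analogue of the Schelling model. *PNAS* 103, 2006.
18. K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 1971.
19. H. P. Young. *Individual Strategy and Social Structure.* Princeton University Press, 1998.
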